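# THE NUMBER OF RESAMPLES IS A TUNING PARAMETER OF THE BOOTSTRAP LASSO

Claude

*Autonomous unpublished manuscript*

*Abstract:* Hall, Lee and Park (2009) choose one lasso penalty per coefficient by minimizing an $m$-out-of-$n$ bootstrap estimate of mean squared error. Their oracle theorem concerns the exact bootstrap expectation, which in practice is replaced by an average over $B$ resamples. We show that this replacement changes the order of magnitude of the penalties. We assume fixed dimension, a regular design with at least one irrelevant variable, and errors with all moments finite. Both $m$ and $n/m$ grow at least polynomially in $n$, $B$ grows at most polynomially, and ties are resolved in favour of the smallest penalty. The oracle property then holds if and only if $B\to\infty$. In that case the selection threshold is asymptotic to $(2\log B)^{1/2}$ standard errors, whatever the value of $m$. An irrelevant variable is selected with probability asymptotic to $1/B$ if it is uncorrelated with the relevant ones, and to a constant multiple of $(\log B)/B$ otherwise. The maximal normalized risk is of exact order $\log B$, whereas for the exact bootstrap it grows at least as a power of $n$.

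*Key words and phrases:* Bootstrap, extreme values, lasso, $m$-out-of-$n$ bootstrap, Monte Carlo error, oracle property, variable selection.

## 1. Introduction

With a single penalty, the lasso of Tibshirani (1996) cannot in general select variables consistently and also estimate their coefficients efficiently. Zou (2006) removed the conflict by weighting the penalty with a pilot estimator. Hall, Lee and Park (2009) removed it by giving every coefficient a free penalty and letting the $m$-out-of-$n$ bootstrap choose them all. Their method appears to have just one tuning parameter, the resample size $m$.

It has a second. The theory treats the exact bootstrap expectation, while the computation uses an average over $B$ resamples, with $B=100$ in their numerical work. What does the estimator that is actually computed do?

Simulation error usually perturbs a bootstrap quantity by an amount of order $B^{-1/2}$. Here, however, the best penalty for an irrelevant variable is infinite, and a large penalty affects the criterion only through the rare resamples in which that variable survives. Once the variable has been removed from all $B$ resamples, nothing is left to push its penalty higher. The choice is therefore governed by the extremes of the simulation.

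We determine the consequences for fixed dimension, under conditions (3.1)–(3.4) below and with the smallest-norm rule for ties. For bounded $B$ the oracle property fails. If $B\to\infty$ at any rate up to polynomial, the oracle property holds and the threshold is asymptotic to $(2\log B)^{1/2}$ standard errors. We obtain asymptotically exact formulae for the probability of a false selection and for the mean squared distance from the oracle estimator. When an irrelevant variable is correlated with the relevant ones, the algorithm fits the simulation noise, and the false selection probability acquires a factor of order $\log B$. Minimizing prediction error instead of coefficient error removes this factor. Finally, no polynomial number of resamples approximates the exact bootstrap penalties. In terms of maximal risk this is an advantage: a power of $n$ is replaced by $\log B$.

The closest result is Theorem 3 of Hall, Lee and Park (2009). It shows that the normalized penalties of irrelevant variables diverge under the exact bootstrap, without giving a rate. The effect of $B$ on confidence intervals, tests and standard errors was studied by Hall (1986) and Andrews and Buchinsky (2000). Balcan, Khodak, Sharma and Talwalkar (2022) bounded the number of simulated problems needed to tune the elastic net, and Feng and Simon (2019) bounded the cost of tuning many penalties on a validation sample. These last two papers give upper bounds on excess loss, which do not determine the selected penalty or its error probabilities. Leeb and Pötscher (2008) showed that every consistent selector has unbounded maximal risk.

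Other work on resampling and selection includes that of Shao (1996) on subset regression, and of Chatterjee and Lahiri (2011) on a modified bootstrap for the lasso. In the method of Bach (2008) the number of resamples enters by design, through an intersection of supports. Giacobino, Sardy, Diaz-Rodriguez and Hengartner (2017) and Lederer and Vogt (2021) deliberately set a single penalty at a simulated noise quantile. Our results show that minimizing a simulated risk does something similar implicitly, at a level fixed by $B$.

## 2. Model and Bootstrap Methods

### 2.1. Model and estimator

Let $z_1,z_2,\ldots$ be fixed $p$-vectors. Put $x_{ki}=z_i-k^{-1}\sum_{l\le k}z_l$ and $\Sigma_k=k^{-1}\sum_{i\le k}x_{ki}x_{ki}^{\rm T}$. We observe

$$Y_i=\beta_0+x_{ni}^{\rm T}\beta+\epsilon_i,\qquad 1\le i\le n. \tag{2.1}$$

For $\lambda\in[0,\infty)^p$, the lasso is the value of $\beta$ that minimizes

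$$\sum_{i=1}^n(Y_i-\bar Y-x_{ni}^{\rm T}\beta)^2+\sum_{j=1}^p\lambda_j|\beta_j|. \tag{2.2}$$

Write $\tilde\beta$ for the least-squares estimator and $\hat\epsilon_1,\ldots,\hat\epsilon_n$ for its residuals.

### 2.2. Monte Carlo version of the algorithm

For $1\le b\le B$ and $1\le i\le m$, draw $\epsilon^*_{bi}$ with replacement from the residuals, and put $Y^*_{bi}=\bar Y+x_{mi}^{\rm T}\tilde\beta+\epsilon^*_{bi}$. Thus the first $m$ design points are recentred, as condition (3.4) of Hall, Lee and Park (2009) requires. Let $\hat\beta^*_b(\lambda)$ be the lasso computed from the $b$th resample. Using the same resamples for every $\lambda$, define

$$\widehat{\rm MSE}_B(\lambda)=\frac1B\sum_{b=1}^B\|\hat\beta^*_b(\lambda)-\tilde\beta\|_M^2,\qquad \|v\|_M^2=v^{\rm T}Mv. \tag{2.3}$$

The *coefficient criterion*, $M=I$, is the original one. We also treat the *prediction criterion*, $M=\Sigma_m$.

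The function (2.3) is continuous, and is constant in each $\lambda_j$ beyond a finite point, so a rule for ties is part of the method. We take $\tilde\lambda$ to be a global minimizer of smallest Euclidean norm. This is the convention used for the optimal penalty in Section 3.3 of Hall, Lee and Park (2009). The final estimator $\bar\beta$ minimizes (2.2) with $\lambda=\hat\lambda=(n/m)^{1/2}\tilde\lambda$.

The *exact bootstrap* replaces the average in (2.3) by expectation conditional on the data. Unless stated otherwise, probabilities and expectations refer to both data and resamples.

## 3. Theoretical Properties

### 3.1. Conditions and notation

We keep $p$ fixed and assume that, for some $a\in(0,\frac12]$,

$$\sup_i\|z_i\|<\infty,\qquad \Sigma_k=\Sigma+O(k^{-a}),\qquad \Sigma\text{ is positive definite}, \tag{3.1}$$

$$\text{the }\epsilon_i\text{ are i.i.d., with mean }0,\text{ variance }\sigma^2>0\text{ and all moments finite}, \tag{3.2}$$

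$$n^a\le m\le n^{1-a},\qquad B\le n^{1/a}. \tag{3.3}$$

Let $1\le q\le p$, $A=\{1,\ldots,q\}$ and $R=\{q+1,\ldots,p\}$. Except where we vary $\beta$ explicitly,

$$\beta_j=0\ \text{ for }j\in A,\qquad \beta_j\text{ is fixed and nonzero for }j\in R. \tag{3.4}$$

Terms involving $R$ are absent if $q=p$. The oracle estimator $\hat\beta^{\rm or}$ is least squares restricted to $R$. The oracle property means that the zero set of $\bar\beta$ equals $A$ with probability tending to 1, and that $n^{1/2}(\bar\beta_R-\beta_R)$ is asymptotically ${\rm N}(0,\sigma^2\Sigma_{RR}^{-1})$.

Put $\Gamma=\Sigma_{RR}^{-1}\Sigma_{RA}$, with columns $\gamma_j$, and $T=\Sigma_{AA}-\Sigma_{AR}\Gamma$. Thus $\gamma_j=0$ exactly when variable $j$ is asymptotically uncorrelated with all relevant variables. If variable $j\in A$ is added to the oracle model, its coefficient has asymptotic standard error $\sigma(nT_{jj})^{-1/2}$. In these units its threshold is

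$$\hat t_j=\frac{\hat\lambda_j}{2\sigma(nT_{jj})^{1/2}}.$$

Write $\bar\Phi$ for the standard normal upper tail function, and put $\pi(t)=2\bar\Phi(t)$.

### 3.2. A fixed number of resamples

**Theorem 1.** *Assume* (3.1)–(3.4), *with $B$ fixed. Then,* (a) *for either criterion, $\liminf P(\bar\beta_A\ne0)>0$; and* (b) *for the prediction criterion, $P(\bar\beta_A\neq0)$ converges to a limit between $1/(B+1)$ and $q/(B+1)$.*

With one irrelevant variable, the prediction criterion thus performs a Monte Carlo test of asymptotic level exactly $1/(B+1)$, for every $\Sigma$.

### 3.3. A diverging number of resamples

For $j\in A$ define

$$\rho_j=\frac{\gamma_j^{\rm T}\Sigma_{RR}^{-1}\gamma_j}{1+\|\gamma_j\|^2},\qquad \kappa_j=\frac{T_{jj}\,\rho_j}{1+\|\gamma_j\|^2}.$$

With $\mathbb W$ a standard Wiener process, put

$$G(u)=\int_0^u\frac{\mathbb W(v)}{v}\,dv,\qquad U=\mathop{\rm argmax}_{u\ge0}\,\{G(u)-u\}.$$

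Lemma 3 below shows that $U$ is well defined and that $0<E(U)<\infty$.

Let $\mathcal K=\{h:\beta_j(\Sigma_{RR}h)_j\ge0\text{ for all }j\in R\}$. Write $\Pi$ and $\Pi'$ for the projections onto this cone in the Euclidean and $\Sigma_{RR}$ metrics, respectively.

**Theorem 2.** *Assume* (3.1)–(3.4), *and that $B\to\infty$.*

(a) *For either criterion, $\bar\beta$ has the oracle property, and $\hat t_j/(2\log B)^{1/2}\to1$ in probability for each $j\in A$.*

(b) *Let $j\in A$. If the coefficient criterion is used and $\gamma_j\ne0$, then $B\pi(\hat t_j)/(2\log B)\to\kappa_jU$ in distribution, and*

$$P(\bar\beta_j\ne0)\sim 2\kappa_jE(U)\,\frac{\log B}{B}.$$

*If $\gamma_j=0$ or the prediction criterion is used, then $B\pi(\hat t_j)$ is asymptotically standard exponential, and $P(\bar\beta_j\ne0)\sim1/B$. In all cases $P(\bar\beta_A\ne0)\sim\sum_{j\in A}P(\bar\beta_j\ne0)$.*

(c) *For the coefficient criterion,*

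$$\frac n{\sigma^2}E\|\bar\beta-\hat\beta^{\rm or}\|^2=E\|\Pi\,\Xi_n\|^2+\frac{2E(U)}B\sum_{j\in A}\rho_j+o\Big(\frac1B+\frac mn\Big), \tag{3.5}$$

*where $\Xi_n$ is ${\rm N}\{0,\,B^{-1}\Sigma_{RR}^{-1}+(m/n)\Gamma T^{-1}\Gamma^{\rm T}\}$. For the prediction criterion the left side equals $B^{-1}E\|\Pi'\zeta\|^2+o(B^{-1})$, where $\zeta$ is ${\rm N}(0,\Sigma_{RR}^{-1})$.*

Applying Theorem 1 along subsequences, we see that the oracle property holds if and only if $B\to\infty$. The resample size is absent from parts (a) and (b), and drops out of (3.5) when $m=o(n/B)$. Taking $B\sim n^{1/2}$ gives, to first order, the threshold $(\log n)^{1/2}$ of the Bayesian information criterion.

### 3.4. Why a logarithm appears

The following account is informal. Put $\ell=2\log B$, and lower the threshold of variable $j$ until it survives in $N$ resamples. Each surviving coefficient has standardized size about $\ell^{-1/2}$, so the summed squared error increases by about $N/\ell$.

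If $\gamma_j\neq0$, those coefficients also move the estimates of the relevant ones. This creates a cross-product with the oracle's own errors, of mean zero and size $(N/\ell)^{1/2}$. A favourable fluctuation can outweigh the cost until $N$ is of order $\ell$. The minimizer therefore retains the variable in about $\log B$ of the $B$ resamples, and the original data behave like one further resample. Under the prediction criterion the cross-product vanishes identically.

### 3.5. Small coefficients, and comparison with the exact bootstrap

**Theorem 3.** *Assume* (3.1)–(3.3), *and use either criterion. In* (a) *and* (b) *let $B\to\infty$.*

(a) *Modify* (3.4) *by taking $\beta_j=r\sigma\{2\log B/(nT_{jj})\}^{1/2}$ for one $j\in A$, with $r$ fixed. Then $P(\bar\beta_j\ne0)\to0$ if $|r|<1$, and $P(\bar\beta_j\ne0)\to1$ if $|r|>1$.*

(b) *There are constants $c,C>0$ such that, for large $n$,*

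$$c\log B\le\sup_{\beta\in\mathbb R^p}nE\|\bar\beta-\beta\|^2\le C\log B.$$

(c) *For the exact bootstrap there is $c>0$ such that $P(\min_{j\in A}\hat t_j\ge n^c)\to1$ under* (3.4), *and $\sup_\beta nE\|\bar\beta-\beta\|^2\ge n^c$ for large $n$.*

For normal errors, the order in (b) is the smallest compatible with the selection error in Theorem 2. The argument is of the two-point type used by Brown and Low (1996). Suppose an estimator selects $j\in A$ with probability at most $B^{-1+o(1)}$ under (3.4). Give $\beta_j$ the value in (a), with $0<r<1$, and subtract $\beta_j\gamma_j$ from $\beta_R$. The mean of the data moves by $\{r+o(1)\}\sigma(2\log B)^{1/2}$ in Euclidean norm. By the Neyman–Pearson lemma the selection probability still tends to zero, so the normalized risk at the new parameter is at least a constant multiple of $\log B$.

### 3.6. Scope of the results

The theorems concern the global minimizer of (2.3), and do not cover growing $p$ or bounded $n/m$. We have no closed form for $E(U)$. The constant $\kappa_j$ can be small, being at most $1/8$ for two standardized variables, so the logarithmic formula in Theorem 2(b) may become accurate only for very large $B$.

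## 4. Technical Arguments

### 4.1. Preliminaries

Take $\sigma=1$ and $n$ large. The letters $c$ and $C$ denote positive constants that may change from line to line. For use in Theorem 3 we allow $\beta_A$ to be nonzero, provided that

$$\|\beta_A\|\le n^{a/8-1/2}. \tag{4.1}$$

We use the local parametrization of Knight and Fu (2000). Put $\theta=\lambda/(2m^{1/2})$, so that $\hat\theta=\tilde\lambda/(2m^{1/2})=\hat\lambda/(2n^{1/2})$. Define

$$W^*_0=n^{-1/2}\sum_{i\le n}x_{ni}\epsilon_i,\qquad W^*_b=m^{-1/2}\sum_{i\le m}x_{mi}\epsilon^*_{bi},\qquad g=m^{1/2}\tilde\beta_A.$$

The joint law of $W_0^*,\ldots,W^*_B$ does not depend on $\beta$. Sums, averages and maxima over $b$ run from 1 to $B$.

The error $e_b=m^{1/2}(\hat\beta^*_b-\tilde\beta)$ minimizes

$$\tfrac12e^{\rm T}\Sigma_me-e^{\rm T}W^*_b+\sum_j\theta_j|m^{1/2}\tilde\beta_j+e_j|, \tag{4.2}$$

and $\hat\theta$ minimizes $F(\theta)=\sum_b\|e_b\|_M^2$. By strong convexity, the solution of a problem of the form (4.2) is Lipschitz in the linear term and in the penalties, with constant $C$. The Kuhn–Tucker conditions state that $d_b=W^*_b-\Sigma_me_b$ satisfies $|d_{bj}|\le\theta_j$, with $d_{bj}=\theta_j\,{\rm sgn}\,\hat\beta^*_{bj}$ if $\hat\beta^*_{bj}\ne0$.

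**Lemma 1.** *Let $\Lambda=\max_b\|W^*_b\|$. At $\theta=\hat\theta$ we have $\max_b\|e_b\|\le C\Lambda$ and $\hat\theta_j=\max_b|d_{bj}|\le C\Lambda$. Moreover, $n^{1/2}\|\bar\beta-\beta\|\le C(\|W^*_0\|+\Lambda)$. These statements hold for every $\beta\in\mathbb R^p$, with the same $C$.*

**Proof.** Since $F(\hat\theta)\le F(0)\le CB\Lambda^2$, some $b$ has $\|e_b\|\le C\Lambda$. The Lipschitz property extends this to every $b$. Lowering $\theta_j$ to $\max_b|d_{bj}|$ preserves all the Kuhn–Tucker conditions, so the smallest-norm rule forces $\hat\theta_j$ to equal this maximum. Finally, $n^{1/2}\|\bar\beta-\tilde\beta\|\le C\|\hat\theta\|$ and $n^{1/2}(\tilde\beta-\beta)=\Sigma_n^{-1}W^*_0$. ∎

We next use a coupling due to Zaitsev (1987), in the form given at (1.1) of Berthet and Mason (2006). If $S$ is a sum of independent, centred $p$-vectors, each of norm at most $s$, then for each $x>0$ it can be coupled with a centred normal vector $S'$ of the same covariance so that

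$$P(\|S-S'\|>x)\le C_1p^2\exp\{-C_2x/(p^2s)\},$$

where $C_1$ and $C_2$ are universal. Write $P^*$ and $E^*$ for conditioning on the data, and put $c_0=a^2/8$ and $\delta_n=n^{-c_0}$. Note that $\|\Sigma_m-\Sigma\|+\|\Sigma_n-\Sigma\|\le\delta_n$.

**Lemma 2.** *On an enlarged probability space there are independent ${\rm N}(0,\Sigma)$ vectors $W_0,\ldots,W_B$, the last $B$ being independent of the data, and an event $\mathcal G$ determined by the data, with the following properties. For every $K$,*

$$P(\mathcal G^c)+P(\|W^*_0-W_0\|>\delta_n)=O(n^{-K}).$$

*On $\mathcal G$ we have $\|g\|\le\delta_n$, $\tilde\beta_j/\beta_j\ge\frac12$ for $j\in R$, and, for $b\ge1$,*

$$E^*\|W^*_b\|^4\le C,\qquad P^*(\|W^*_b-W_b\|>\delta_n)\le\exp(-n^{c_0}).$$

**Proof.** Put $\hat\sigma^2=n^{-1}\sum\hat\epsilon_i^2$. Let $\mathcal G$ be the event that $\max_i|\hat\epsilon_i|\le n^{a/8}$, $\|W^*_0\|\le n^{a/8}$ and $|\hat\sigma-1|\le n^{-1/4}$. The Markov and Rosenthal inequalities give the bound on $P(\mathcal G^c)$. The claims about $g$ and $\tilde\beta_j$ follow from (3.3) and (4.1).

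On $\mathcal G$, the summands of $W^*_b$ are bounded by $Cn^{-3a/8}$, which gives the fourth-moment bound. Apply the coupling conditionally on the data, independently for each $b$, with $x=n^{-a/4}$. The resulting normal vector has covariance $\hat\sigma^2\Sigma_m$. A linear map within $Cn^{-a^2}$ of the identity converts it to a vector $W_b$ whose conditional law is ${\rm N}(0,\Sigma)$. Since $P(\|W_b\|>n^{a^2/2})\le C\exp(-cn^{a^2})$, the last bound follows.

For $b=0$, truncate the errors at $n^{a/8}$ and recentre them. This leaves $W^*_0$ unchanged with probability $1-O(n^{-K})$, and the same coupling applies. ∎

We now separate the two groups of coordinates. Let $\Gamma_m,T_m,\mathcal K_m,\Pi_m,\Pi'_m$ be defined with $\Sigma_m$ in place of $\Sigma$. Put

$$\zeta^*_b=\Sigma_{m,RR}^{-1}W^*_{b,R},\qquad w^*_b=W^*_{b,A}-\Gamma_m^{\rm T}W^*_{b,R},\qquad J=\binom0I,\qquad D_m=\binom I{-\Gamma_m},$$

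using $n$ in place of $m$ when $b=0$. Define $\zeta_b$ and $w_b$ in the same way from $W_b$ and $\Sigma$. They are independent, with laws ${\rm N}(0,\Sigma_{RR}^{-1})$ and ${\rm N}(0,T)$. Replace $\theta$ by the pair

$$\tau=\theta_A,\qquad h=\Sigma_{m,RR}^{-1}(\theta_j\,{\rm sgn}\,\beta_j)_{j\in R}\in\mathcal K_m.$$

Then $\hat t_j=\hat\tau_j/T_{jj}^{1/2}$.

Let $L_\tau(w)$ minimize $\frac12y^{\rm T}T_my-y^{\rm T}w+\sum\tau_j|y_j|$, and let $S_\tau$ denote coordinatewise soft thresholding. For $y=L_\tau(w)$, the Kuhn–Tucker conditions give $\|T_my\|\ge\|S_\tau w\|$ and $y^{\rm T}T_my\le\|y\|\,\|S_\tau w\|$. Hence

$$c\|S_\tau w\|\le\|L_\tau(w)\|\le C\|S_\tau w\|. \tag{4.3}$$

If the relevant coefficients keep their signs, their penalty is linear. Solving for them in (4.2) gives

$$\begin{gathered}e_b=f_b(h)+D_my_b,\qquad f_b(h)=J(\zeta^*_b-h)-D_mg,\\ y_b=L_\tau(w^*_b+T_mg+\Sigma_{m,AR}h).\end{gathered} \tag{4.4}$$

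On $\mathcal G$ the first identity holds whenever either of its sides has norm at most $cm^{1/2}$, because the two convex problems then agree near that point. In that case $d_{b,A}$ equals the argument of $L_\tau$ minus $T_my_b$.

Let $h_0$ minimize $F_0(h)=\sum_b\|f_b(h)\|_M^2$ over $\mathcal K_m$. Since $J^{\rm T}\Sigma_mD_m=0$,

$$h_0=\Pi_m(\bar\zeta^*+\Gamma_mg)\ \text{ if }M=I,\qquad h_0=\Pi'_m\bar\zeta^*\ \text{ if }M=\Sigma_m. \tag{4.5}$$

Optimality gives $\sum_b\langle f_b(h_0),J(h-h_0)\rangle_M\le0$ for $h\in\mathcal K_m$. Therefore

$$\sum_b\|f_b(h)+D_my_b\|_M^2-F_0(h_0)\ge\sum_b\big\{\|D_my_b-J(h-h_0)\|_M^2+2\langle f_b(h_0),D_my_b\rangle_M\big\}.$$

Suppose that $\mathcal G$ holds and $\Lambda\le cm^{1/2}$. By Lemma 1, (4.4) is valid at $\hat\theta$. Taking $h=h_0$ and $\tau$ large shows that $F(\hat\theta)\le F_0(h_0)$. The matrix $(D_m,J)$ has a bounded inverse, so, writing $\hat y_b$ for $y_b$ at $\hat\theta$,

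$$c\Big(\sum_b\|\hat y_b\|^2+B\|\hat h-h_0\|^2\Big)\le-\sum_b\langle f_b(h_0),D_m\hat y_b\rangle_M. \tag{4.6}$$

The calculation leading to (4.4) also applies to the original data. With $h'=\Sigma_{n,RR}^{-1}\Sigma_{m,RR}\hat h$, and $L^{(n)}$ defined using $T_n$,

$$\begin{gathered}n^{1/2}(\bar\beta-\beta)=J(\zeta^*_0-h')+D_n(y_0-n^{1/2}\beta_A),\\ y_0=L^{(n)}_{\hat\tau}(w^*_0+n^{1/2}T_n\beta_A+\Sigma_{n,AR}h'),\end{gathered} \tag{4.7}$$

provided the right side of the first identity has norm at most $cn^{1/2}$. Here $y_0=n^{1/2}\bar\beta_A$. If $\beta_A=0$ then $J\zeta^*_0=n^{1/2}(\hat\beta^{\rm or}-\beta)$.

Finally, for $k\ge1$, $0\le x\le1/k$ and all real $t$,

$$\bar\Phi(t-x)\le(1+Ckx)\,\bar\Phi(t+x)+e^{2-2k^2}. \tag{4.8}$$

For $t\le2k$ this holds because the normal hazard rate at $s$ is at most $1+\max(s,0)$. For $t>2k$ the last term alone bounds the left side.

### 4.2. Proof of Theorem 1

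Here $\Lambda=O_p(1)$, so (4.6) and (4.7) hold with probability tending to 1. When they do, $\bar\beta_A\ne0$ if and only if

$$|w^*_{0j}+(\Sigma_{n,AR}h')_j|>\hat\tau_j\quad\text{for some }j\in A.$$

By Lemma 1 this occurs if $|w^*_{01}|>C\Lambda$. By Lemma 2 that event has positive limiting probability, proving (a).

For the prediction criterion, the right side of (4.6) equals $\sum_bg^{\rm T}T_m\hat y_b$. Hence $\hat y_b=o_p(1)$ and $\hat h=\Pi'\bar\zeta+o_p(1)$. With $v=\Sigma_{AR}\Pi'\bar\zeta$, Lemma 1 gives $\hat\tau_j=\max_b|w_{bj}+v_j|+o_p(1)$.

The vector $v$ is independent of $w_0,\ldots,w_B$. Given $v$, the variables $|w_{bj}+v_j|$, $0\le b\le B$, are therefore independent with a common continuous distribution. Consequently

$$P(\bar\beta_A\neq0)\to P\Big(\bigcup_{j\in A}\big\{|w_{0j}+v_j|>\max_b|w_{bj}+v_j|\big\}\Big).$$

Each event in the union has probability $1/(B+1)$, by the exchangeability argument familiar from Monte Carlo tests (Dwass (1957)). ∎

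### 4.3. Proof of Theorem 2

Put $\ell=2\log B$ and $\delta=B^{-ac_0/2}$. By (3.3), $\ell(\delta_n+B^{-1/2})\le\delta$. Let $Z_{bj}=w_{bj}/T_{jj}^{1/2}$. Define $\eta_b=\Gamma^{\rm T}\zeta_b$ for the coefficient criterion, and $\eta_b=0$ for the prediction criterion. We apply (4.8) with $k=\ell^{1/2}$, so that its last term is $O(B^{-4})$. Steps 1–3 require only (4.1), rather than $\beta_A=0$.

*Step 1: Localization.* There is an event $\mathcal E_1\subseteq\mathcal G$, of probability $1-O(B^{-3})$, on which the following hold.

(i) For $0\le b\le B$, $\|W^*_b-W_b\|\le\delta_n$ and $\|W_b\|\le C\ell^{1/2}$. Also $\|\bar W\|\le C(\ell/B)^{1/2}$.

(ii) For all $j\in A$, all real $t$ and either sign, the count $N^\pm_j(t)=\#\{b\ge1:\pm Z_{bj}>t\}$ satisfies

$$cB\bar\Phi(t)-C\ell\le N_j^\pm(t)\le CB\bar\Phi(t)+C\ell.$$

(iii) Whenever $\|\tau\|+\|v\|\le\ell$, the vectors $y'_b=L_\tau(w_b+v)$ satisfy

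$$\Big|\sum_b\eta_b^{\rm T}y'_b\Big|\le C\ell^{1/2}(1+Q^{1/2}),\qquad\text{where }Q=\sum_b\|y'_b\|^2.$$

Property (i) follows from Lemma 2 and normal tail bounds. For (ii), use Bernstein's inequality at the points where $B\bar\Phi(t)$ is an integer, and then monotonicity. For (iii), condition on the $w_b$, so that the sum is centred normal with variance at most $CQ$. A union bound handles a grid of mesh $B^{-1}$, which has at most $(C\ell B)^{2q}$ points. Property (i) and the Lipschitz property handle the remaining points.

Work on $\mathcal E_1$. By (i) and (4.5), the vectors $w^*_b-w_b$, $\zeta^*_b-\zeta_b$, $g$ and $h_0$ are all $O(\delta)$. Hence

$$\langle f_b(h),D_my\rangle_M=-\eta_b^{\rm T}y+O(\delta\|y\|)\qquad\text{whenever }h=O(\delta). \tag{4.9}$$

In (iii) take $\tau=\hat\tau$ and $v=\Sigma_{m,AR}\hat h$, as Lemma 1 permits. Then $\|\hat y_b-y'_b\|\le C\delta$. Both vectors vanish unless $|w_{bj}+v_j|>\hat\tau_j-C\delta$ for some $j$. Let $N$ be the number of such $b$.

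For $t=(\hat\tau_j\mp v_j)/T_{jj}^{1/2}$, (ii) and (4.8) give

$$N^\pm_j(t-\ell^{-1/2})\le CN^\pm_j(t+\ell^{-1/2})+C\ell.$$

By (4.3), each $b$ counted on the right contributes at least $c/\ell$ to $Q$. Therefore $N\le C\ell(1+Q)$, and so

$$\sum_b\|\hat y_b-y'_b\|\le C\delta\ell(1+Q),\qquad \sum_b\|\hat y_b\|\le(NQ)^{1/2}+C\delta N\le C\ell^{1/2}(1+Q).$$

Inserting these bounds, (4.9) and (iii) in (4.6), we obtain

$$Q+B\|\hat h-h_0\|^2\le C\ell^{1/2}(1+Q^{1/2})+C\delta\ell^{3/2}(1+Q).$$

Since $\delta\ell^{3/2}\to0$,

$$Q+B\|\hat h-h_0\|^2\le C\ell. \tag{4.10}$$

Thus $\hat h$ and $v$ are $O(\delta)$, and $N\le C\ell^2$. Another use of (ii) and (4.8) gives $B\pi(\hat t_j)\le C\ell^2$.

Define $t_*$ by $B\pi(t_*)=\ell^3$, so that $t_*\sim\ell^{1/2}$, and write $t_j=\tau_j/T_{jj}^{1/2}$. We have shown that on $\mathcal E_1$, for a fixed constant $C_3$, both $(\hat\tau,\hat h)$ and $(\hat\tau,h_0)$ lie in the product set

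$$\mathcal D=\{\tau:t_j\ge t_*\text{ for all }j\in A\}\times\{h\in\mathcal K_m:\|h\|\le C_3\delta\}.$$

*Step 2: Separation of the penalties.* Let $\varrho<1$ bound the absolute correlations between distinct components of $w_b$. Fix $\omega\in(0,1)$ with $2(1-\omega)^2>1+\varrho$. Call an index $b\in\{0,\ldots,B\}$ *regular* if $\max_j|Z_{bj}|\le(1+\omega^2)\ell^{1/2}$ and at most one $j$ has $|Z_{bj}|>(1-\omega)\ell^{1/2}$. Tail bounds for $Z_{bj}$ and $Z_{bj}\pm Z_{bl}$ show that a given index is irregular with probability at most

$$CB^{-(1+\omega^2)^2}+CB^{-2(1-\omega)^2/(1+\varrho)}=O(B^{-1-c}).$$

On $\mathcal E_1$, for regular $b\ge1$ and $(\tau,h)\in\mathcal D$, we claim that

$$y_{bj}=S_{\tau_j}\{w_{bj}+O(\delta)\}/T_{m,jj}\qquad\text{for all }j\in A, \tag{4.11}$$

where the quantity in braces is the $j$th component of the argument of $L_\tau$ in (4.4). At most one component of this candidate solution, say the $j$th, is nonzero. Its Kuhn–Tucker condition holds by construction. For $l\ne j$ the condition holds strictly, because

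$$|d_{bl}|\le\{1-\omega+\omega^2+o(1)\}(T_{ll}\ell)^{1/2}<\tau_l.$$

This proves the claim.

Let $\mathcal E_2$ be the part of $\mathcal E_1$ on which $1,\ldots,B$ are all regular. Then $P(\mathcal E_2)=1-O(B^{-c})$. By Lemma 1, $\hat\tau_j=|d_{bj}|$ for some $b$. On $\mathcal E_2$, the strict inequality above shows that no component of this $\hat y_b$ other than the $j$th is nonzero. Hence

$$t_*\le\hat t_j\le Z_{(j)}+C\delta,\qquad Z_{(j)}=\max_b|Z_{bj}|. \tag{4.12}$$

This proves that $\hat t_j/\ell^{1/2}\to1$ in probability.

By (ii) and (4.8), only $O(\ell^3)$ resamples have $\max_j|Z_{bj}|>t_*-C\delta$. It follows from (4.4), (4.9) and (4.11) that on $\mathcal E_2$, uniformly over $\mathcal D$,

$$F=F_0(h)+\sum_{j\in A}H_j(t_j)+O(\delta\ell^4),$$

where

$$H_j(t)=\alpha_j\sum_bS_t(Z_{bj})^2-2T_{jj}^{-1/2}\sum_bS_t(Z_{bj})\,\eta_{bj}.$$

Here $\alpha_j=(1+\|\gamma_j\|^2)/T_{jj}$ for the coefficient criterion, and $\alpha_j=1$ for the prediction criterion.

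Put $\varepsilon=\delta\ell^5$. Since $\mathcal D$ is a product set and $F_0(h)-F_0(h_0)\ge cB\|h-h_0\|^2$, we conclude that on $\mathcal E_2$,

$$H_j(\hat t_j)\le\inf_{t\ge t_*}H_j(t)+\varepsilon,\qquad B\|\hat h-h_0\|^2\le\varepsilon. \tag{4.13}$$

*Step 3: The one-dimensional problem.* Suppose first that ${\rm var}(\eta_{bj})>0$, which means that the coefficient criterion is used and $\gamma_j\ne0$. Write $T_{jj}^{-1/2}\eta_{bj}\,{\rm sgn}\,Z_{bj}=s_j\xi_b$, where $s_j>0$ and the $\xi_b$ are independent standard normal variables, independent of the $Z_{bj}$. Then $(s_j/\alpha_j)^2=\kappa_j$.

For $0\le u\le\ell^2$ define $t(u)$ by $B\pi\{t(u)\}=\ell u$, with $t(0)=\infty$. Then $H_j\{t(u)\}=\alpha_jV_B(u)-2s_jG_B(u)$, where

$$V_B(u)=\sum_b\{|Z_{bj}|-t(u)\}_+^2,\qquad G_B(u)=\sum_b\{|Z_{bj}|-t(u)\}_+\,\xi_b.$$

**Lemma 3.** *The variable $U$ is almost surely uniquely defined, and $0<E(U)<\infty$. Let $u^-$ and $u^+$ be the smallest and largest points of $[0,\ell^2]$ at which $\alpha_jV_B-2s_jG_B$ is within $\varepsilon$ of its minimum. Then $u^\pm\to\kappa_jU$ in distribution, and $E(u^\pm)\to\kappa_jE(U)$.*

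**Proof.** Let $N_B(v)=\#\{b\ge1:|Z_{bj}|\ge t(v)\}$, a binomial variable with mean $\ell v$. With $\phi$ the standard normal density, differentiation gives

$$-t'(v)=\ell^{-1/2}r_B(v)/v,\qquad r_B(v)=\ell^{1/2}\,\bar\Phi\{t(v)\}/\phi\{t(v)\}.$$

We have $r_B\le\ell^{1/2}/t_*\le2$, and $r_B(v)\to1$ for each $v>0$.

Arrange the $\xi_b$ in decreasing order of $|Z_{bj}|$. Their partial sums, divided by $\ell^{1/2}$, can be represented as the values at multiples of $1/\ell$ of a Wiener process $\mathbb W$ independent of the $Z_{bj}$. Then

$$G_B(u)=\int_0^ur_B(v)\,\mathbb W\{N_B(v)/\ell\}\,\frac{dv}v.$$

Now $E[\mathbb W\{N_B(v)/\ell\}-\mathbb W(v)]^2\le\min\{2v,(v/\ell)^{1/2}\}$. By dominated convergence, $E\sup_{u\le x}|G_B(u)-G(u)|\to0$ for each $x$.

For standard normal $Z$ and fixed $k$,

$$E(|Z|-t)_+^k\sim k!\,\pi(t)/t^k\qquad\text{as }t\to\infty. \tag{4.14}$$

So $V_B(u)$ has mean tending to $2u$ and variance tending to zero. By monotonicity, $V_B(u)\to2u$ in probability, uniformly on compact sets.

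Next let $1\le x\le\ell^2$. Then $t(x)\le\ell^{1/2}$, so the number of $|Z_{bj}|$ exceeding $t(x)+\ell^{-1/2}$ is binomial with mean at least $c\ell x$. Each contributes at least $1/\ell$ to $V_B(x)$, whence $P\{V_B(x)\le cx\}\le e^{-cx}$. Also $E[\mathbb W\{N_B(v)/\ell\}^4]\le3(v^2+v)$, so Minkowski's inequality gives

$$E\sup_{u\le\min(2x,\ell^2)}|G_B(u)|^4\le Cx^2.$$

The objective vanishes at $u=0$. The probability that it comes within $\varepsilon$ of its minimum somewhere in $[x,2x]$ is therefore at most $Cx^{-2}$. Summing over dyadic intervals, $P(u^+\ge x)\le Cx^{-2}$. Thus the $u^\pm$ are uniformly integrable.

The same fourth-moment bound holds for $G$, so $G(u)-u\to-\infty$ almost surely, by the Borel–Cantelli lemma. A continuous Gaussian process on a $\sigma$-compact metric space, whose increments all have positive variance, almost surely has at most one maximizer (Kim and Pollard (1990), Lemma 2.6). Hence $U$ exists and is unique, and $P(U>0)\ge P\{G(1)>1\}>0$.

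Tightness and locally uniform convergence now show that $u^\pm$ converge in distribution to the minimizer of $2\alpha_ju-2s_jG(u)$. By Brownian scaling, that minimizer is distributed as $\kappa_jU$. Uniform integrability gives the assertions about means. ∎

In the case just treated, put $t_j^-=t(u^+)$, $t_j^+=t(u^-)$ and $\nu_j=\kappa_jE(U)\ell/B$.

Suppose instead that $\eta_{bj}=0$. Then (4.13) gives $\alpha_j(Z_{(j)}-\hat t_j)_+^2\le\varepsilon$. With (4.12), this shows that $|\hat t_j-Z_{(j)}|\le C\varepsilon^{1/2}$ on $\mathcal E_2$. Put $t_j^\pm=\max(t_*,Z_{(j)}\pm C\varepsilon^{1/2})$ and $\nu_j=1/B$. The variable $\pi(Z_{(j)})$ is the minimum of $B$ independent uniform variables. By (4.8), a shift of order $\varepsilon^{1/2}$ or $\delta$ alters $\pi$ only by a factor $1+o(1)$ and an additive $O(B^{-4})$. So $B\pi(t_j^\pm)$ is asymptotically standard exponential, with mean tending to 1.

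In both cases $t^\pm_j\ge t_*$ are functions of $W_1,\ldots,W_B$ alone, and

$$t_j^-\le\hat t_j\le t_j^+\ \text{ on }\mathcal E_2,\qquad E\pi(t^\pm_j)\sim\nu_j. \tag{4.15}$$

The limit laws in part (b) follow.

*Step 4: Completion.* Now let $\beta_A=0$. On $\mathcal E_1$, (4.7) is valid and no relevant coefficient is estimated as zero. If the index 0 is also regular, the argument for (4.11) gives

$$y_{0j}=S_{\hat\tau_j}\{w_{0j}+O(\delta)\}/T_{n,jj},$$

with at most one component nonzero.

Let $\mathcal N$ be the union of three events: $\mathcal E_1$ fails; the index 0 is irregular; or $\max_j|Z_{0j}|>t_*-C\delta$ while some $b\ge1$ is irregular. Since $W_0$ is independent of the other $W_b$, we have $P(\mathcal N)=O(\ell^3B^{-1-c})$. Outside $\mathcal N$,

$$(|Z_{0j}|-t_j^+-C\delta)_+\le T_{jj}^{-1/2}T_{n,jj}|y_{0j}|\le(|Z_{0j}|-t_j^-+C\delta)_+. \tag{4.16}$$

Indeed, either $\mathcal E_2$ holds and (4.15) applies, or all three terms vanish. Independence, (4.8) and (4.15) now give $P(\bar\beta_j\ne0)\sim\nu_j$. Two irrelevant variables can be selected together only on $\mathcal N$. This proves (b).

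For (c), the Marcinkiewicz–Zygmund inequality gives $E\|W^*_b\|^8\le C$ for $b\ge0$, and so $E\Lambda^8\le CB$. By Hölder's inequality,

$$E\{(\|W^*_0\|+\Lambda)^2;\mathcal E_1^c\}=O(B^{-2}). \tag{4.17}$$

By Lemma 1 we may therefore confine attention to $\mathcal E_1$, on which $n^{1/2}(\bar\beta-\hat\beta^{\rm or})=D_ny_0-Jh'$.

On $\mathcal E_1$ we have $\|y_0\|\le C\ell^{1/2}$ and $h'=O(\delta)$. By (b), the cross-product has expectation $O(\delta\ell^{3/2}/B)=o(B^{-1})$. The contribution of $\mathcal N$ to $E(\|y_0\|^2;\mathcal E_1)$ is also $o(B^{-1})$.

By (4.14) and (4.8), the squares of the two bounds in (4.16) have means

$$\{1+o(1)\}\,E\{2\pi(t_j^\pm)/(t_j^\pm)^2\}+o(B^{-1}).$$

This is $o(B^{-1})$ if $\eta_{bj}=0$. Otherwise it equals $2\kappa_jE(U)/B+o(B^{-1})$, by Lemma 3, since $u\ell/t(u)^2$ is at most $2u$ and converges to $u$ locally uniformly. As $\alpha_j\kappa_j=\rho_j$, we find that

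$$E(\|D_ny_0\|^2;\mathcal E_1)=2E(U)B^{-1}\sum_j\rho_j+o(B^{-1})$$

for the coefficient criterion. For the prediction criterion this expectation is $o(B^{-1})$.

It remains to treat $h'=\{I+o(1)\}\hat h$. By (4.10) and (4.13),

$$E(\|\hat h-h_0\|^2;\mathcal E_1)\le\varepsilon B^{-1}+C\ell B^{-1-c}=o(B^{-1}).$$

The pair $(B^{1/2}\bar\zeta^*,n^{1/2}\tilde\beta_A)$ has bounded fourth moments. It converges in distribution to a pair of independent ${\rm N}(0,\Sigma_{RR}^{-1})$ and ${\rm N}(0,T^{-1})$ vectors, by Lyapunov's theorem, applied conditionally on the data for the first component. The projections in (4.5) are positively homogeneous, uniformly Lipschitz, and converge to $\Pi$ and $\Pi'$.

Hence $E(\|h_0\|^2;\mathcal E_1)$ equals $E\|\Pi\,\Xi_n\|^2+o(B^{-1}+m/n)$ for the coefficient criterion, and $B^{-1}E\|\Pi'\zeta\|^2+o(B^{-1})$ for the prediction criterion. This proves (c). The oracle property follows from (b) and (c). ∎

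### 4.4. Proof of Theorem 3

*Part* (a). Condition (4.1) holds. By Steps 1 and 2, $h'\to0$ and $\hat\tau_l/\ell^{1/2}\to T_{ll}^{1/2}$ in probability for each $l\in A$. In (4.7), the $l$th component of the argument of $L^{(n)}$, divided by $\ell^{1/2}$, converges to $rT_{lj}T_{jj}^{-1/2}$.

If $|r|<1$, every limit lies strictly inside its threshold, so $P(y_0=0)\to1$. If $|r|>1$, the Kuhn–Tucker conditions show that the limiting solution has $j$th component $(r-{\rm sgn}\,r)T_{jj}^{-1/2}$ and all others zero. By continuity of the solution, $P(y_{0j}\ne0)\to1$.

*Part* (b). Property (i) and (4.17) give $E(\|W^*_0\|+\Lambda)^2\le C\ell$. This expectation does not depend on $\beta$, so Lemma 1 gives the upper bound. The lower bound follows from (a) with $r=\frac12$.

*Part* (c). Assume (4.1) and condition on data in $\mathcal G$. Let $(W^*,W)$ be one coupled pair from Lemma 2, and drop the subscript $b$. Now $\hat\theta$ is a function of the data, and minimizes $E^*\|e\|_M^2$.

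Comparison with $\theta=0$ gives $E^*\|e\|^2\le C$. The Lipschitz property then gives $\|e\|\le C(1+\|W^*\|)$ for every value of the argument $W^*$. The Kuhn–Tucker conditions at $W^*=0$ show that $\|\hat h\|\le C$. Let $h_0$ minimize $E^*\|f(h)\|_M^2$ over $\mathcal K_m$. Since $E^*\zeta^*=0$, we have $\|h_0\|\le C\delta_n$.

Put $k=n^{c_0/8}$ and $\mathcal H=\{\|W^*-W\|\le\delta_n,\ \|W\|\le k\}$, so that $P^*(\mathcal H^c)\le Ce^{-ck^2}$. Identity (4.4) holds on $\mathcal H$. All vectors below are bounded by $C(1+\|W^*\|+\|W\|)$, so $\mathcal H^c$ contributes $O(e^{-ck^2})$ to each expectation. The argument for (4.6) now gives

$$c\,(E^*\|\hat y\|^2+\|\hat h-h_0\|^2)\le-E^*\langle f(h_0),D_m\hat y\rangle_M+Ce^{-ck^2}.$$

Put $v=\Sigma_{m,AR}\hat h$, $y'=L_{\hat\tau}(w+v)$ and $Q=E^*\|y'\|^2$. By independence, $E^*(\eta^{\rm T}y')=0$. On $\mathcal H$, both

$$\|\hat y\|^2-\|y'\|^2\qquad\text{and}\qquad\langle f(h_0),D_m\hat y\rangle_M+\eta^{\rm T}y'$$

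are $O(\delta_nk^2)$. They vanish unless $|w_j+v_j|>\hat\tau_j-C\delta_nk$ for some $j$. By (4.8) and (4.3), as in Step 1, that event has conditional probability at most $Ck^2Q+Ce^{-2k^2}$. Therefore

$$Q+\|\hat h-h_0\|^2\le C\delta_nk^4Q+Ce^{-ck^2}.$$

Since $\delta_nk^4\to0$, we obtain $Q\le Ce^{-ck^2}$ and $\hat h\to0$. But (4.3) and $\|v\|\le C$ give $Q\ge c\,\bar\Phi(\hat t_j+C)$. Hence $\hat t_j\ge ck$ for every $j\in A$, which proves the first assertion.

Finally take $\beta_1=(k/n)^{1/2}$, with the other components of $\beta_A$ zero. This satisfies (4.1). The argument of $L^{(n)}$ in (4.7) is $O_p(k^{1/2})$, while the thresholds are at least $ck$. So $P(\bar\beta_1=0)\to1$, and $nE\|\bar\beta-\beta\|^2\ge k/2$ for large $n$. ∎
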